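# A short convergence proof for the Full Alternate Jacobi Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the convergence theorem of Mémin and Risset for the Full Alternate Jacobi Method, which minimizes a robust energy with one Jacobi sweep per update of the weights. We assume the two properties on which the original argument rests: the Jacobi condition (positive definiteness of $2D-A$) and coercivity of the energy. The energy then decreases, the steps are square summable, and the accumulation points form a connected set of stationary points. The proof consists in summing one inequality, and it needs neither a dual energy nor an abstract convergence theorem. The result is applied to image restoration and to optical flow estimation. For optical flow, provided the image gradients span the plane, we show that coercivity is unnecessary.

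**Résumé :** Nous donnons une preuve courte du théorème de convergence de la méthode de Jacobi totalement alternée. Si la matrice $2D-A$ est définie positive et si l'énergie est coercive, celle-ci décroît et les valeurs d'adhérence des itérés forment un ensemble connexe de points stationnaires. Pour le flot optique, la coercivité est superflue dès que les gradients de l'image engendrent le plan.

**Key words:** robust cost functions, reweighted least squares, Jacobi iteration

## 1 Introduction

An image or a motion field is often recovered by minimizing an energy that balances fidelity to the data against smoothness. To preserve edges, differences between neighbors are penalized by a robust function, and the energy is then generally non-convex. The usual treatment alternates between computing weights and solving a weighted least squares problem [4, 6].

With a hardware implementation in view, Mémin and Risset [9] replaced the linear solve by a single Jacobi sweep. Their convergence theorem for this Full Alternate Jacobi Method (FAJM) has four conclusions: the energy decreases, the steps tend to zero, all accumulation points are stationary, and the iterates either converge or accumulate on a continuum. Their proof rewrites the penalty by means of a dual function, studies an extended energy in the unknowns and the weights, and concludes with Meyer's theorem on point-to-set mappings [11]. Its descent step also takes the Jacobi iteration matrix to be positive definite, which cannot hold because that matrix has zero trace.

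Later analyses of reweighted minimization are mostly based on quadratic majorants [2, 3], and the scheme is known to be a gradient linearization that can be written without dual variables [12]. The works closest to our problem allow an incomplete linear solve. Robini et al. [14] use a set-valued majorization scheme and the Kurdyka–Łojasiewicz inequality. Deng, Ben Ayed and Sun [5] allow a single preconditioned sweep, which they interpret as a proximal step. This requires the preconditioner $D$ to dominate the system matrix $A$. It therefore excludes the plain Jacobi sweep, for which $D-A$ has zero trace.

Our purpose is to show that none of these frameworks is needed. One computation on the original energy shows that a step $p$ lowers it by at least $p^T(2D-A)p$, and the theorem follows by summation. The ingredients are classical:

- the tangent bound for a concave function, as used in [3, 15];
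- the form $2D-A$ and the sign changes of Lemma 1, from the theory of linear iterations [8, 16];
- Ostrowski's connectedness argument [13].

Our contribution is to combine them directly. Each takes a few lines and is proved here, so that no result of the cited works is assumed. We also treat optical flow with a bounded penalty, a case that is tested in [9] but not covered by the argument given there.

Section 2 defines the method and states the theorem. Section 3 applies it to the two problems studied in [9] and shows that the Jacobi condition cannot be omitted. The proof of the theorem is in the appendix and does not depend on Section 3.

## 2 Robust regularization

Let $S$ be a rectangular lattice with at least two sites, and let $\mathcal C$ be the set of pairs of 4-neighbors. The unknown is a field $w=(w_s)_{s\in S}$ with $w_s\in\mathbb R^d$. Given data $f$, a linear operator $\kappa$ and $\alpha>0$, the energy is

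$$
H(w)=\|f-\kappa w\|^2+\alpha\sum_{\langle s,r\rangle\in\mathcal C}\phi\big(\|w_s-w_r\|^2\big). \tag{1}
$$

Throughout, **$\phi$ is concave and continuously differentiable on $[0,\infty)$, with $\phi'>0$.** The robust function of [9] is $\rho(u)=\phi(u^2)$. Examples are the Cauchy penalty $\phi(v)=\log(1+v/\sigma^2)$ and the Geman–McClure penalty $\phi(v)=v/(\sigma^2+v)$. Since $\phi\ge\phi(0)$, the energy is bounded below.

### 2.1 Weights and weighted least squares matrix

A field $w$ determines the weights $\beta_{sr}=\phi'(\|w_s-w_r\|^2)$ and a symmetric matrix $A=A(w)$, defined by

$$
x^TAx=\|\kappa x\|^2+\alpha\sum_{\langle s,r\rangle\in\mathcal C}\beta_{sr}\|x_s-x_r\|^2. \tag{2}
$$

This matrix is positive semidefinite. As the weights are positive and the lattice is connected, it is positive definite exactly when $\kappa$ annihilates no nonzero constant field. We write $D=D(w)$ for its block diagonal part, with one $d\times d$ block per site, and we set $b=\kappa^Tf$.

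### 2.2 Definition of the iteration

Starting from an arbitrary field $w^0$, the FAJM computes

$$
w^{k+1}=w^k+p(w^k),\qquad p(w)=D(w)^{-1}\big(b-A(w)w\big). \tag{3}
$$

This is iteration (12) of [9], with the constant $\tau=\phi'(0)$ absorbed in the weights. The extended energy followed in [9] is evaluated at optimal weights, where it equals $H(w^k)$ up to normalization.

### 2.3 Convergence theorem

**Theorem 1.** *Assume the Jacobi condition*

$$
2D(w)-A(w)\ \text{ is positive definite for every } w. \tag{J}
$$

*Then iteration (3) is well defined, and its fixed points are the stationary points of $H$. Moreover:*

*(i) $H(w^{k+1})<H(w^k)$ unless $w^k$ is stationary, in which case the sequence is constant from step $k$ on.*

*Suppose in addition that $H$ is coercive ($H(w)\to\infty$ as $\|w\|\to\infty$), or merely that $(w^k)$ is bounded. Then:*

*(ii) the sequence is bounded and $\sum_k\|w^{k+1}-w^k\|^2<\infty$, so the steps tend to zero;*

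*(iii) every accumulation point $\bar w$ is stationary, and $H(w^k)\to H(\bar w)$;*

*(iv) the accumulation points form a nonempty compact connected set, so either the sequence converges or they form a continuum.*

These hypotheses are the properties used in [9], where they are presented as features of the model. Coercivity is invoked there to verify Meyer's compactness condition. Condition (J) is the hypothesis of the result quoted there for convergence at fixed weights. It is motivated by the remark that $A$ is positive definite with negative off-diagonal elements. Lemma 1 of the appendix derives (J) from this sign pattern, and also from the block pattern of the vector-valued application.

## 3 Application to reconstruction problems

### 3.1 Image restoration

Here $d=1$ and $\kappa=I$. The matrix $A$ is positive definite with nonpositive off-diagonal entries, so (J) holds by Lemma 1. The data term makes $H$ coercive. All conclusions of Theorem 1 therefore hold, for every $\alpha$, every admissible $\phi$ and every initial image.

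### 3.2 Optical flow estimation

Here $d=2$ and the data term is $\sum_s(g_s^Tw_s+t_s)^2$, where $g_s$ is the spatial gradient of the image and $t_s$ is the frame difference. With the Geman–McClure penalty, $H$ is never coercive: moving one vector $w_s$ orthogonally to $g_s$ leaves the data term unchanged and the penalty bounded. The iterates are nevertheless bounded.

**Corollary 1.** *If the gradients $g_s$ span $\mathbb R^2$, then (i)–(iv) hold for the optical flow energy, for every admissible $\phi$ and every initial field.*

The spanning assumption is exactly the positive definiteness of $A$, which [9] also requires. The proof is related to the boundedness of successive projections onto finitely many hyperplanes [1, 10]. In the plane, an invariant convex set can be written down explicitly.

**Proof.** The matrix $A$ is positive definite and couples only neighboring sites, so (J) holds by Lemma 1. It remains to bound the iterates. At site $s$, iteration (3) has the Horn–Schunck form [7]

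$$
w_s^{k+1}=m_s-\frac{g_s^Tm_s+t_s}{\lambda_s+\|g_s\|^2}\,g_s,\qquad
\lambda_s=\alpha\sum_r\beta_{sr},\qquad
m_s=\frac{\sum_r\beta_{sr}w^k_r}{\sum_r\beta_{sr}},
$$

where $r$ ranges over the neighbors of $s$. If $g_s=0$, then $w_s^{k+1}=m_s$. Otherwise $w_s^{k+1}$ lies on the segment from $m_s$ to $P_sm_s$, where $P_s$ is the orthogonal projection onto the line $g_s^Tx+t_s=0$.

For each site with $g_s\neq0$, write $P_sx=a_s+(e_s^Tx)e_s$, with $\|e_s\|=1$ and $a_s\perp e_s$. Let $a=\max\|a_s\|$, and let $\gamma<1$ be the largest value of $|e_s^Te_r|$ over non-parallel pairs. Choose $R\ge a/(1-\gamma)$ with $R\ge\max_s\|w_s^0\|$, and put

$$
\Gamma=\big\{x\in\mathbb R^2:\ \|x\|^2\le R^2+a^2,\ \ |e_r^Tx|\le R\ \text{ for all $r$ with } g_r\ne0\big\}.
$$

Let $x\in\Gamma$. Then $\|P_sx\|^2\le a^2+R^2$. If $e_r$ is parallel to $e_s$, then $|e_r^TP_sx|=|e_s^Tx|\le R$. If it is not, then $|e_r^TP_sx|\le a+\gamma R\le R$. Hence every $P_s$ maps $\Gamma$ into itself. Since $\Gamma$ is convex and contains every $w_s^0$, it contains every $w_s^k$ by induction. ∎

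### 3.3 Role of the Jacobi condition

The conclusions can fail for a blurring operator, even when $A$ is positive definite and $H$ is coercive. Take a $2\times2$ scalar image, $f=0$ and the Cauchy penalty, with $\alpha\phi'(0)=1/8$. Let $\kappa$ replace each pixel by the mean of the four pixels. At a constant field $w\ne0$,

$$
Aw=w,\qquad D=\big(\tfrac14+2\alpha\phi'(0)\big)I=\tfrac12I .
$$

Thus $p(w)=-2w$, and the iterates alternate forever between the non-stationary fields $w$ and $-w$. No version of the theorem can therefore hold for arbitrary $\kappa$.

## 4 Conclusion

Under the Jacobi condition and coercivity, the convergence theorem for the FAJM reduces to the single inequality (4) below. The argument also gives square summability of the steps. Together with Corollary 1, it covers both applications of [9] with both of their robust penalties, provided $A$ is positive definite. As in [9], we do not claim that the whole sequence always converges. By (iii) and (iv), it does when the stationary points are isolated.

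## A Convergence proof

We begin with a remark on the matrix $A$, whose only role is to verify (J). Color the lattice as a checkerboard.

**Lemma 1.** *Let $A$ be positive definite. Then $2D-A$ is positive definite in each of the following cases:*

*(a) the off-diagonal entries of $A$ are nonpositive;*

*(b) the block $A_{sr}$ vanishes whenever $s\ne r$ have the same color.*

**Proof.** The matrix $2D-A$ is $A$ with its off-diagonal blocks negated. Let $x\ne0$. In case (a), form $\tilde x$ by taking the absolute value of each entry of $x$. In case (b), form $\tilde x$ by negating $x_s$ at the black sites. In both cases, termwise comparison gives $x^T(2D-A)x\ge\tilde x^TA\tilde x>0$. ∎

Assume (J) from now on. Then $2D=(2D-A)+A$ is positive definite, so the step $p(w)$ is well defined and continuous in $w$. Proposition 1 identifies its zeros, and Lemma 2 bounds the energy that it removes.

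**Proposition 1.** *We have $p(w)=0$ if and only if $\nabla H(w)=0$.*

**Proof.** Differentiating (1) gives $\nabla H(w)=2(Aw-b)=-2Dp(w)$. ∎

**Lemma 2.** *For every $w$, with $p$, $A$ and $D$ evaluated at $w$,*

$$
H(w+p)\le H(w)-p^T(2D-A)p. \tag{4}
$$

**Proof.** When $w$ is replaced by $w+p$, the data term changes by $2(\kappa p)^T(\kappa w-f)+\|\kappa p\|^2$. Since $\phi$ lies below its tangents, the penalty of a pair $\langle s,r\rangle$ changes by at most

$$
\beta_{sr}\big(2(p_s-p_r)^T(w_s-w_r)+\|p_s-p_r\|^2\big).
$$

Summing by means of (2), and using $Aw-b=-Dp$, we obtain

$$
H(w+p)-H(w)\le 2p^T(Aw-b)+p^TAp=-p^T(2D-A)p. \qquad ∎
$$

**Proof of Theorem 1.** The claim on fixed points is Proposition 1.

*(i)* This follows from (4), (J) and Proposition 1.

*(ii)* If $H$ is coercive, the sequence is bounded because $H(w^k)\le H(w^0)$. In either case it lies in a closed ball. On this ball the smallest eigenvalue of $2D-A$ is continuous and positive, hence at least some $c>0$. Summing (4) gives

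$$
c\sum_{k\ge0}\|p(w^k)\|^2\le H(w^0)-\inf H<\infty .
$$

*(iii)* If $w^{k_j}\to\bar w$, then $p(\bar w)=\lim p(w^{k_j})=0$, so $\bar w$ is stationary. The monotone sequence $H(w^k)$ has a subsequence tending to $H(\bar w)$, and therefore converges to that value.

*(iv)* Since the sequence is bounded, its set $K$ of accumulation points is nonempty and compact, and $\operatorname{dist}(w^k,K)\to0$. Suppose that $K$ is the union of two nonempty compact sets at distance $3\varepsilon>0$ from each other. For large $k$, the iterate $w^k$ is within $\varepsilon$ of one of them and the step is shorter than $\varepsilon$. The sequence then stays near that set forever and cannot accumulate on the other, a contradiction. Hence $K$ is connected. If it is a single point, the sequence converges. ∎
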